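# A Short Proof of Asymptotic Normality for Optimal Distributed Subsampling with Massive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Poisson subsampling makes quasi-likelihood estimation affordable when the data are spread over many machines. Yu, Wang, Ai and Zhang (2022) combine subsamples of nominal size $r$ from $K$ machines, and their main theorem gives asymptotic normality for $K=O(r^{1/3})$. This paper gives a much shorter proof. All the errors made on a machine are bounded by the deviation of a single weighted average, which is controlled by one variance calculation. The proof needs no further moment or smoothness conditions and covers every $K=o(r)$. The printed theorem leaves three conditions implicit, and its finite-population correction is valid exactly when $(K-1)r/N\to0$, where $N$ is the full data size. We show that these qualifications cannot be dropped, and we give the variance for all sampling fractions.

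## 1 Introduction

Modern data sets often exceed what one computer can store or process in reasonable time. Two remedies are common. Divide-and-conquer methods fit the model on separate blocks and merge the fits; see Lin and Xi (2011) and Zhang, Duchi and Wainwright (2013). Subsampling methods fit it to a small random part of the data that favors informative observations; see Ma, Mahoney and Yu (2015) and Wang, Zhu and Ma (2018).

Yu et al. (2022) brought the two together for quasi-likelihood estimation. Their theory culminates in their Theorem 8, the asymptotic normality of the distributed estimator, with the convergence rate in their Theorem 7. (Numbers refer to the arXiv version.) The proof has four stages: a theory for one subsample, a perturbation analysis of the estimated probabilities, tail bounds for the local estimators, and a comparison of the aggregated and pooled estimators on an intersection of good events. The exponent $1/3$ comes from balancing the last two stages.

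Later work treats parts of this problem. Wang, Zou and Wang (2022) study general M-estimators on one machine, assuming that the Lipschitz constant of the Hessian is square integrable. Wang and Xi (2026), also on one machine, analyze how the pilot sample should be weighted. Without subsampling, the number of blocks may grow almost as fast as the square root of the total sample size. Zhang et al. (2013) show this for averaging under eighth-moment conditions, and Zhou et al. (2020) show it for Hessian-weighted aggregation with bounded covariates. These results do not contain the theorem of Yu et al., in which a common pilot makes the machines dependent and the Lipschitz constant has only a first moment. We know of no other proof of that theorem.

This paper replaces the four stages by one expansion. We collect the score, the Hessian, and bounds on the Hessian's oscillation at dyadic scales into one square-integrable vector $F$. If a weighted average of $F$ lies at distance $Z$ from $EF$, the corresponding estimator is linear up to an error $CZ^2$. This bound is deterministic, so it applies equally to the pilot, to each machine and to the full data. Since $EZ^2=O(1/r)$ on each machine, the average remainder is $O_P(1/r)$ however many machines there are. Lyapunov's theorem then finishes the proof.

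Several ingredients are known. The contraction argument follows Yuan and Jennrich (1998) and Kuchibhotla (2018), who advocates deterministic bounds of this kind. The plug-in step is that of Newey and McFadden (1994, Lemma 4.3), and dyadic scales are a standard device in empirical process theory. Our contribution is the reduction to the single quantity $Z$.

Section 2 sets up the model and the basic algorithm. Section 3 covers the optimal probabilities and their pilot approximation. Section 4 states the main theorem, and Section 5 shows why its qualifications are needed. Section 6 concludes. The proofs of the theorems are in the supplementary material.

## 2 Preliminaries

This section fixes the notation and recalls Poisson subsampling.

### 2.1 Models and Assumptions

Let $z_i=(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $z=(x,y)\in\mathbb R^d\times\mathbb R$, and write $\mathcal F_N$ for the full data. The model is $E(y\mid x)=\psi(\beta_t^Tx)$, where $\psi$ has a continuous derivative $\dot\psi>0$. Define the following functions of $z$:
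$$
g(\beta)=\{y-\psi(\beta^Tx)\}x,\qquad H(\beta)=\dot\psi(\beta^Tx)xx^T=-\partial g(\beta)/\partial\beta^T .
$$
Put $g=g(\beta_t)$, $H=H(\beta_t)$ and $\Sigma=EH$, and note that $Eg=0$. A subscript $i$ means evaluation at $z_i$. Norms are Euclidean for vectors and Frobenius for matrices. We exclude the noiseless case $g=0$ a.s., in which the optimal probabilities are undefined.

**Assumption 1.** $\beta_t$ is an interior point of $\Lambda=\{\beta:\|\beta\|_1\le B\}$.

**Assumption 2.** The variables $\|x\|^9$, $y^6$, $\sup_\Lambda\psi^6(\beta^Tx)$ and $\sup_\Lambda\dot\psi^6(\beta^Tx)$ are integrable.

**Assumption 3.** $\Sigma$ is positive definite.

**Assumption 4.** $\|H(\beta_1)-H(\beta_2)\|\le m\|\beta_1-\beta_2\|$ on $\Lambda$, where $m=m(x)$ is integrable.

Each of these follows from the assumption with the same number in Yu et al., the third by the law of large numbers. Their Lipschitz condition on $\psi$ is not needed. Assumption 2 enters through the envelopes $G=\sup_\Lambda\|g(\beta)\|$ and $D=\sup_\Lambda\|H(\beta)\|$. Since $3/6+3/9<1$ and $5/12+5/9<1$, Hölder's inequality gives
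$$
EG^3<\infty,\qquad ED^{5/2}<\infty. \tag{1}
$$

A *weighting* is a map $\mu f=\sum_iw_if(z_i)$ with all $w_i\ge0$. Let $\beta(\mu)$ be the solution of $\mu g(\beta)=0$ in $\Lambda$ if there is exactly one, and any measurably chosen point of $\Lambda$ otherwise. Put $J(\mu)=\mu H(\beta(\mu))$. The full data average $P_N$ gives the quasi-likelihood estimator $\hat\beta=\beta(P_N)$ and the matrix $\hat\Sigma=J(P_N)$.

We write $T_N\rightsquigarrow T$ for convergence in distribution conditionally on $\mathcal F_N$ in probability. This means that $E\{\phi(T_N)\mid\mathcal F_N\}\to E\phi(T)$ in probability for every bounded Lipschitz $\phi$. By Markov's inequality, $o_P$ and $O_P$ bounds also hold conditionally, and adding an $o_P(1)$ term does not affect $\rightsquigarrow$.

### 2.2 General Poisson Subsampling Algorithm

Let $p_i\in(0,1]$ be functions of the data with $\sum_ip_i=r$.

> **Algorithm 1 (General Poisson subsampling).** Given the data, draw independent $\delta_i\sim\mathrm{Bernoulli}(p_i)$. Return $\tilde\beta=\beta(\mu)$, where $\mu f=N^{-1}\sum_i\delta_if(z_i)/p_i$.

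The next result corresponds to Theorems 1 and 2 of Yu et al. Here it is a by-product, and the main theorem does not depend on it.

**Theorem 1.** *Let Assumptions 1–4 hold, $r\to\infty$ and $\max_i(Np_i)^{-1}=O_P(1/r)$. Then $\tilde\beta-\hat\beta=O_P(r^{-1/2})$. Put*
$$
V=\hat\Sigma^{-1}V_c\hat\Sigma^{-1},\qquad V_c=\frac1{N^2}\sum_{i=1}^N\Big(\frac1{p_i}-1\Big)g_i(\hat\beta)g_i(\hat\beta)^T .
$$
*If $(rV)^{-1}=O_P(1)$, then $V^{-1/2}(\tilde\beta-\hat\beta)\rightsquigarrow\mathcal N(0,I)$.*

## 3 Optimal Poisson Subsampling

We next describe the probabilities that the distributed algorithm uses.

### 3.1 Optimal Subsampling Strategies

Both criteria of Yu et al. minimize $\operatorname{tr}(\hat AV_c\hat A^T)$. The A-optimality criterion (MV) takes $\hat A=\hat\Sigma^{-1}$, and the L-optimality criterion (MVc) takes $\hat A=I$. Let $h_i=\|\hat Ag_i(\hat\beta)\|$, with order statistics $h_{(1)}\le\dots\le h_{(N)}$. Their Theorems 3 and 4 can be stated together.

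**Theorem 2.** *Let $r<N$ be a positive integer with $h_{(N-r)}>0$. Let $k\ge0$ be the least integer such that $(r-k)h_{(N-k)}<\sum_{i\le N-k}h_{(i)}$, and put $M=(r-k)^{-1}\sum_{i\le N-k}h_{(i)}$. With $0/0=0$, the criterion is minimized over $p_i\in[0,1]$ with $\sum_ip_i=r$ by*
$$
p_i^{\rm os}=\frac{r(h_i\wedge M)}{\sum_j(h_j\wedge M)} .
$$

**Remark 1.** We include a short proof for completeness. It is the standard Lagrange multiplier argument; see Imberg, Axelson-Fisk and Jonasson (2023) for general criteria.

### 3.2 Practical Implementation

In practice Yu et al. drop the threshold $M$ and mix with uniform sampling in a fixed proportion $\varrho\in(0,1)$. The probabilities are then proportional to
$$
a(\theta)=\varrho+(1-\varrho)\|Ag(\beta)\|/\Psi,\qquad \theta=(\beta,A,\Psi).
$$
The full data value of $\theta$ is $\hat\theta=(\hat\beta,\hat A,P_N\|\hat Ag(\hat\beta)\|)$.

To estimate it, run Algorithm 1 with $p_i=r_0/N$, where $1\le r_0\le N$, and call the resulting weighting $\mu_0$. Then $\bar\mu_0f=\mu_0f/\mu_01$ is the plain average of $f$ over this pilot sample. Set
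$$
\tilde\beta_0=\beta(\mu_0),\qquad \tilde\theta=\big(\tilde\beta_0,\ \tilde A,\ \bar\mu_0\|\tilde Ag(\tilde\beta_0)\|\big),
$$
where $\tilde A=\{\bar\mu_0H(\tilde\beta_0)\}^{-1}$ for MV and $\tilde A=I$ for MVc. If $a(\tilde\theta)$ or $a(\hat\theta)$ is undefined, we set it to $1$.

## 4 Distributed Poisson Subsampling

Suppose that $K$ machines hold fixed disjoint blocks $\mathcal I_1,\dots,\mathcal I_K$ of $n=N/K$ observations each. Let $r\le n$ be the nominal subsample size per machine, and let $c\in[0,1)$ be the weight given to the pilot.

> **Algorithm 2 (Distributed optimal Poisson subsampling).**
>
> *Step 1.* Compute $\mu_0$ and $\tilde\theta$.
>
> *Step 2.* Given the data and the pilot, draw independent $\delta_i\sim\mathrm{Bernoulli}(p_i)$ with $p_i=\{(r/n)a_i(\tilde\theta)\}\wedge1$. On machine $j$, form $\mu_jf=n^{-1}\sum_{i\in\mathcal I_j}\delta_if(z_i)/p_i$.
>
> *Step 3.* With $c_0=c$ and $c_1=\dots=c_K=(1-c)/K$, return
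> $$\tilde\beta_{Kr}=\Big\{\sum_{j=0}^Kc_jJ(\mu_j)\Big\}^{-1}\sum_{j=0}^Kc_jJ(\mu_j)\beta(\mu_j).$$

We also consider the pooled estimator $\breve\beta=\beta(\sum_jc_j\mu_j)$, which for $K=1$ is the two-step estimator of Yu et al. For $u\in[0,1]$ define
$$
V(u)=\frac1{Kr}\,\hat\Sigma^{-1}P_N\Big[\{1/a(\hat\theta)-u\}_+\,g(\hat\beta)g(\hat\beta)^T\Big]\hat\Sigma^{-1}.
$$
The term $u$ is a finite-population correction. With $p_i^{\rm sos}=(r/N)a_i(\hat\theta)$, the variance printed in their Theorem 8 is
$$
V_{opt}=\hat\Sigma^{-1}\Big\{\frac1{KN^2}\sum_{i=1}^N\frac{1-(p_i^{\rm sos}\wedge1)}{p_i^{\rm sos}\wedge1}\,g_i(\hat\beta)g_i(\hat\beta)^T\Big\}\hat\Sigma^{-1}=V(r/N).
$$

**Theorem 3.** *Let Assumptions 1–4 hold, and suppose that*
$$
r\to\infty,\qquad K=o(r),\qquad r_0=O(Kr),\qquad c^2Kr/r_0\to0 .
$$
*With probability tending to one, the estimating equations on all $K$ machines have unique solutions. Let $\beta^\star$ be either $\tilde\beta_{Kr}$ or $\breve\beta$, under either criterion.*

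*(i) For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, with probability tending to one,*
$$
P\big\{\|\beta^\star-\hat\beta\|\ge C_\epsilon(Kr)^{-1/2}\mid\mathcal F_N\big\}<\epsilon .
$$

*(ii) Suppose also that $r_0\to\infty$, and let $u=u_N\in[0,1]$ be constants with $\{KrV(u)\}^{-1}=O_P(1)$. Then*
$$
V(u)^{-1/2}(\beta^\star-\hat\beta)\rightsquigarrow\mathcal N(0,I)
$$
*if and only if $u-r/n\to0$.*

Taking $u=r/N$ gives Theorems 7 and 8 of Yu et al. The case $K=1$ with $\beta^\star=\breve\beta$ gives their Theorems 5 and 6.

**Corollary 1.** *Let Assumptions 1–4 hold, $r\to\infty$, $K=O(r^\eta)$ with $\eta\in[0,1/3]$, $r_0(Kr)^{-1/2}\to0$ and $c=O\{r_0/(Kr)\}$. Then (i) holds. If also $r_0\to\infty$ and $(KrV_{opt})^{-1}=O_P(1)$, then*
$$
V_{opt}^{-1/2}(\beta^\star-\hat\beta)\rightsquigarrow\mathcal N(0,I)
$$
*exactly when $(K-1)r/N\to0$. In particular, this holds when $K=1$ or $Kr=o(N)$.*

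**Remark 2.** We have made explicit three conditions that the original proof uses. Section 5 shows that the conclusion can fail without each of them.

1. The size $r$ is per machine. Their formula (21) has $r/N$ where Step 2 has $r/n$, but the proof of their Lemma S.3 uses $np_i\ge\varrho r$.
2. The pilot has a small weight. The proof of their Lemma S.4 discards the pilot on the grounds that $r_0(Kr)^{-1/2}\to0$. This is justified if $c=0$, or if samples are weighted by size, so that $c=r_0/(r_0+Kr)$.
3. The variance is nondegenerate. Their use of Slutsky's theorem multiplies an $o_P\{(Kr)^{-1/2}\}$ remainder by $V_{opt}^{-1/2}$.

The third condition is automatic if $Egg^T$ is positive definite and $r/N\to0$, by (S.6) below. When $(K-1)r/N\not\to0$, the printed variance must be replaced by $V(r/n)$.

**Remark 3.** The condition $K=o(r)$ says that $K$ is of smaller order than the square root of the total subsample size. This is the range familiar from divide-and-conquer without subsampling. The condition on $c$ is the small-$o$ version of a bound used by Wang and Xi (2026) on one machine.

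## 5 Examples

The three examples match the three items of Remark 2. In all of them $K=O(r^{1/3})$, $r_0\to\infty$ and $r_0=o\{(Kr)^{1/2}\}$, as in the original theorem. The proofs of the theorems do not use them.

**Example 1 (Subsample size).** Take $c=0$ and use $r/N$ in Step 2. This is Algorithm 2 with $r/K$ in place of $r$. Theorem 3 applies because $K=o(r/K)$, and it gives the variance $KV_{opt}$ instead of $V_{opt}$.

**Example 2 (Pilot weight).** Applying formula (23) of Yu et al. literally to the pilot gives $c=1/2$. Normalizing the pilot by $N$ instead of $n$ gives $c=1/(K+1)$. In both cases
$$
\frac{c^2Kr}{r_0}\ge\frac{\sqrt{Kr}}{r_0}\cdot\frac{\sqrt{Kr}}{(K+1)^2}\to\infty .
$$
The pilot term therefore dominates the expansion (S.4). By Lemma S.4,
$$
c^{-1}\sqrt{r_0}(\beta^\star-\hat\beta)\rightsquigarrow\mathcal N\{0,\Sigma^{-1}E(gg^T)\Sigma^{-1}\}.
$$
Hence $\sqrt{Kr}\|\beta^\star-\hat\beta\|\to\infty$ in probability.

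**Example 3 (Degenerate variance).** Invertibility of $V_{opt}$ alone is not enough. Let $x=1$, $\psi(t)=t$, and $y=\pm1$ with equal probabilities. Take $K=1$, $c=0$ and $r=N-1$. With probability tending to one, $a(\theta)=\varrho+(1-\varrho)/(1+y\beta)$ at both $\hat\theta$ and $\tilde\theta$. Then $V_{opt}>0$ because $P_Na(\hat\theta)=1$, and $V_{opt}=O_P(N^{-3/2})$ because $\hat\beta=O_P(N^{-1/2})$.

However, $|\tilde\beta_0|$ has exact order $r_0^{-1/2}$ in probability. Observations with $y_i\tilde\beta_0<0$ have $p_i=1$. The others, about $N/2$ in number, share a probability $p$ with $1-p$ of exact order $r_0^{-1/2}$. The linear term in (S.4) is thus $\pm(Np)^{-1}$ times a centered binomial variable with variance of exact order $Nr_0^{-1/2}$. By the normal approximation to the binomial, $|\beta^\star-\hat\beta|$ has exact order $N^{-1/2}r_0^{-1/4}$. So $V_{opt}^{-1/2}|\beta^\star-\hat\beta|\to\infty$ in probability.

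## 6 Conclusion

The asymptotic theory of optimal distributed Poisson subsampling follows from one deterministic expansion and one variance bound, together with the law of large numbers and the central limit theorem. The same argument handles the aggregated and pooled estimators under both optimality criteria. It extends the range of $K$ from $O(r^{1/3})$ to $o(r)$ and identifies the finite-population correction.

## Supplementary Material

### S.1 Proofs

Constants $C$ depend only on the model and on $\varrho$, and may change from line to line. We use Lyapunov's theorem in the following form, a consequence of van der Vaart (1998, Proposition 2.27). A sum of independent centered random vectors converges in distribution to $\mathcal N(0,\Omega)$ if its covariance tends to $\Omega$ and the sum of the third absolute moments tends to zero.

#### S.1.1 Lemmas

Let $\mathcal G\supset\mathcal F_N$ be a $\sigma$-field and $\mathcal I$ a fixed set of indices. Let $p_i\in(0,1]$ be $\mathcal G$-measurable, and let the $\delta_i$ be independent Bernoulli$(p_i)$ variables given $\mathcal G$. We call
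$$
\mu f=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{\delta_i}{p_i}f(z_i)
$$
a *Poisson weighting*. Examples are $P_N$ and $\mu_0$, with $\mathcal G=\mathcal F_N$, and $\mu_1,\dots,\mu_K$, with $\mathcal G$ generated by the data and the pilot.

**Lemma S.1.** *A Poisson weighting satisfies $E\mu f=Ef$ for integrable $f$. If $|\mathcal I|p_i\ge s$ for all $i$ and a constant $s>0$, then every square-integrable $f$ with values in $\ell^2$ satisfies*
$$
E\|\mu f-Ef\|^2\le E\|f\|^2/s .
$$

*Proof.* By summing over coordinates we may take $f$ real. Given $\mathcal G$, the mean of $\mu f$ is $|\mathcal I|^{-1}\sum f(z_i)$ and its variance is $|\mathcal I|^{-2}\sum(p_i^{-1}-1)f(z_i)^2$. So $E\mu f=Ef$, and the total variance is at most $|\mathcal I|^{-1}Ef^2+(s^{-1}-|\mathcal I|^{-1})Ef^2$. ∎

For $l=0,1,\dots$ put $t_l=2^{1-l}B$ and $\omega_l=\min(t_lm,D)$. Define
$$
F=(g,H,\omega_0,\omega_1,\dots),\qquad Z(\mu)=\|\mu F-EF\| .
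$$
Hölder's inequality gives
$$
E\omega_l^2\le t_l^{1/3}E(m^{1/3}D^{5/3})\le t_l^{1/3}(Em)^{1/3}(ED^{5/2})^{2/3}.
$$
By (1) this is summable in $l$, and $E\|F\|^2<\infty$. In the setting of Lemma S.1, therefore,
$$
EZ(\mu)^2\le C/s. \tag{S.1}
$$

**Lemma S.2.** *There are constants $C,\epsilon_0>0$ with the following properties.*

*(a) For any weighting $\mu$, write $Z=Z(\mu)$, $J=J(\mu)$ and $\Delta=\beta(\mu)-\beta_t$. Then*
$$
\|\Delta\|\le CZ,\qquad\|J-\Sigma\|\le CZ,\qquad\|J\Delta-\mu g\|\le CZ^2 .
$$
*If $Z\le\epsilon_0$, then $\beta(\mu)$ is the unique solution of $\mu g(\beta)=0$ in $\mathbb R^d$.*

*(b) Take finitely many weightings $\mu_j$ and numbers $c_j\ge0$ with sum one. Put $\bar J=\sum c_jJ(\mu_j)$ and $\bar Z^2=\sum c_jZ(\mu_j)^2$. If $\bar Z\le\epsilon_0$, then $\bar J$ is invertible and*
$$
\Big\|\bar J^{-1}\sum c_jJ(\mu_j)\beta(\mu_j)-\beta_t-\Sigma^{-1}\sum c_j\mu_jg\Big\|\le C\bar Z^2. \tag{S.2}
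$$
*For a single weighting this reads $\|\beta(\mu)-\beta_t-\Sigma^{-1}\mu g\|\le CZ(\mu)^2$.*

*Proof.* (a) Let $\beta\in\Lambda$ and $t=\|\beta-\beta_t\|\le2B$. If $t>0$, choose $l$ with $t\le t_l<2t$. Assumption 4 and $\dot\psi>0$ give $\|H(\beta)-H\|\le\omega_l$. Hence
$$
\|\mu H(\beta)-\Sigma\|\le\|\mu H-\Sigma\|+\mu\omega_l\le2Z+2\|\beta-\beta_t\|\,Em. \tag{S.3}
$$
The final bound also holds for $t=0$.

Let $\lambda$ be the least eigenvalue of $\Sigma$, and let $\mathcal B$ be the closed ball of radius $2Z/\lambda$ about $\beta_t$. Choose $\epsilon_0$ so small that, when $Z\le\epsilon_0$, we have $\mathcal B\subset\Lambda$ and the right side of (S.3) is at most $\lambda/2$ on $\mathcal B$. The derivative of $\beta\mapsto\beta+\Sigma^{-1}\mu g(\beta)$ then has operator norm at most $1/2$ on $\mathcal B$. This map moves the center by at most $Z/\lambda$, so it is a contraction of $\mathcal B$ into itself. Its fixed point solves $\mu g(\beta)=0$.

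There is no other solution, because $-\mu g(\cdot)$ is the gradient of a convex function whose Hessian is positive definite at the fixed point. Thus $\|\Delta\|\le2Z/\lambda$ if $Z\le\epsilon_0$. Otherwise $\|\Delta\|\le2B\le2BZ/\epsilon_0$. This proves the first bound.

Now (S.3) gives $\|\mu H(\beta)-\Sigma\|\le CZ$ on the whole segment from $\beta_t$ to $\beta(\mu)$, which includes the second bound. If $Z\le\epsilon_0$, then $\mu g(\beta_t+\Delta)=0$, so
$$
\|J\Delta-\mu g\|=\Big\|\int_0^1\{J-\mu H(\beta_t+\tau\Delta)\}\Delta\,d\tau\Big\|\le CZ^2 .
$$
If $Z>\epsilon_0$, the first two bounds give $\|J\Delta-\mu g\|\le C(Z+Z^2)\le C(1+\epsilon_0^{-1})Z^2$.

(b) Since $\sum c_jZ(\mu_j)\le\bar Z$, we have $\|\bar J-\Sigma\|\le C\bar Z$ and $\|\sum c_j\mu_jg\|\le\bar Z$. After decreasing $\epsilon_0$, it follows that $\bar J$ is invertible and $\bar J^{-1}=\Sigma^{-1}+O(\bar Z)$. Part (a) also gives
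$$
\sum c_jJ(\mu_j)\{\beta(\mu_j)-\beta_t\}=\sum c_j\mu_jg+O(\bar Z^2).
$$
Multiplying these two expansions proves (S.2). ∎

The remaining two lemmas are standard.

**Lemma S.3.** *Let $f(\xi)$ be a function of $z$ with a finite-dimensional parameter $\xi$. Suppose that near $\xi_*$ it is continuous in $\xi$ and has an integrable envelope. If $\mu$ is a Poisson weighting and $\xi_N\to\xi_*$ in probability, then $\mu f(\xi_N)-\mu f(\xi_*)=o_P(1)$.*

*Proof.* Put $e_t=\sup_{\|\xi-\xi_*\|\le t}\|f(\xi)-f(\xi_*)\|$. Since $E\mu e_t=Ee_t$, the norm of the difference exceeds $\epsilon$ with probability at most $P(\|\xi_N-\xi_*\|>t)+Ee_t/\epsilon$. By dominated convergence, $Ee_t\to0$ as $t\to0$. ∎

**Lemma S.4.** *Let $\mu$ be a Poisson weighting on all $N$ observations, with $\max_i(Np_i)^{-1}=O_P(1/s)$ and $s\to\infty$. Put*
$$
U=\sqrt s\,(\mu-P_N)g,\qquad W_N=\frac s{N^2}\sum_{i=1}^N(p_i^{-1}-1)g_ig_i^T .
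$$
*Let $L_N=O_P(1)$ be $\mathcal G$-measurable matrices such that $L_NW_NL_N^T$ tends in probability to a constant $\Omega$. Then $L_NU\rightsquigarrow\mathcal N(0,\Omega)$.*

*Proof.* Given $\mathcal G$, the vector $L_NU$ is a sum of independent centered terms and has covariance $L_NW_NL_N^T$. Since $E(|\delta_i/p_i-1|^3\mid\mathcal G)\le p_i^{-2}$, the third absolute moments of these terms sum to at most
$$
\|L_N\|^3s^{3/2}\max_i(Np_i)^{-2}P_N\|g\|^3=O_P(s^{-1/2}).
$$
Every subsequence has a further one along which the hypotheses of Lyapunov's theorem hold almost surely. So $E\{\phi(L_NU)\mid\mathcal G\}$ tends in probability to the normal expectation, for every bounded Lipschitz $\phi$. Boundedness gives convergence in $L^1$, which is preserved by conditioning on $\mathcal F_N$. ∎

#### S.1.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For small $\epsilon>0$, raising each $p_i$ to $\max(p_i,\epsilon r/N)$ changes nothing outside an event of small probability. Hence (S.1) gives $Z(\mu)=O_P(r^{-1/2})$, as well as $Z(P_N)=O_P(N^{-1/2})$. By Lemma S.2, $\hat\Sigma\to\Sigma$ in probability and
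$$
\tilde\beta-\hat\beta=\Sigma^{-1}(\mu-P_N)g+O_P(1/r)=O_P(r^{-1/2}).
$$
Define $W_N$ as in Lemma S.4 with $s=r$. Then $W_N=O_P(1)$, and Lemma S.3 gives
$$
\|rV_c-W_N\|\le O_P(1)\,P_N\|g(\hat\beta)g(\hat\beta)^T-gg^T\|=o_P(1).
$$
So Lemma S.4 applies with $L_N=(rV)^{-1/2}\Sigma^{-1}$ and $\Omega=I$. ∎

*Proof of Theorem 2.* The integer $r-1$ satisfies the inequality defining $k$, so $k<r$ and $M>h_{(N-k)}$. If $k\ge1$, its minimality gives $M\le h_{(N-k+1)}$. Thus $\sum_i(h_i\wedge M)=rM$ and $p_i^{\rm os}=(h_i/M)\wedge1$. This value minimizes $h_i^2/p+M^2p$ over $p\in[0,1]$. Summing over $i$ shows that $p^{\rm os}$ minimizes $\sum h_i^2/p_i$ subject to $\sum p_i=r$. The criterion equals $N^{-2}(\sum h_i^2/p_i-\sum h_i^2)$, so it is minimized too. ∎

#### S.1.3 Proof of Theorem 3

Put $s=Kr$ and $\mu=K^{-1}\sum_{j=1}^K\mu_j$. This is a Poisson weighting on all $N$ observations with $Np_i\ge\varrho s$. Let $U$ and $W_N$ be as in Lemma S.4.

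*The expansion.* By (S.1),
$$
EZ(\mu_j)^2\le C/r\quad(j\ge1),\qquad EZ(\mu_0)^2\le C/r_0,\qquad EZ(P_N)^2\le C/N .
$$
So $P\{\max_{j\ge1}Z(\mu_j)>\epsilon_0\}\le CK/r\to0$, and Lemma S.2(a) gives the claim about unique solutions.

We also have $E\bar Z^2\le C(1/r+c/r_0)$, and $Z(\sum c_j\mu_j)\le\bar Z$ by convexity. Apply (S.2) to $\tilde\beta_{Kr}$, or its single-weighting form to $\breve\beta$, and subtract the same expansion for $\hat\beta$. This gives
$$
\beta^\star-\hat\beta=\Sigma^{-1}\{(1-c)(\mu-P_N)g+c(\mu_0-P_N)g\}+O_P(1/r+c/r_0). \tag{S.4}
$$
The only growth condition used in (S.4) is $1/r+c/r_0\to0$.

By (S.1), $U=O_P(1)$ and $(\mu_0-P_N)g=O_P(r_0^{-1/2})$. The hypotheses give $\sqrt s/r\to0$, $c\sqrt{s/r_0}\to0$ and $c\to0$. Since $r_0\ge1$, (S.4) becomes
$$
\sqrt s\,(\beta^\star-\hat\beta)=\Sigma^{-1}U+o_P(1). \tag{S.5}
$$

*Part (i).* We have $E(\|U\|^2\mid\mathcal F_N)\le\varrho^{-1}P_N\|g\|^2$, and the right side tends in probability to a constant. The claim follows from (S.5) and the conditional Chebyshev inequality.

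*Part (ii).* Every subsequence has a further one along which $r/n\to\gamma$ and $u\to u_*$ for some $\gamma,u_*\in[0,1]$. It suffices to show that along such a subsequence the conclusion holds if and only if $\gamma=u_*$.

Let $\theta_*=(\beta_t,A_*,E\|A_*g\|)$, where $A_*=\Sigma^{-1}$ for MV and $A_*=I$ for MVc. Its last coordinate is positive. Since $r_0\to\infty$, Lemmas S.1 and S.2(a) give, in probability,
$$
\tilde\beta_0\to\beta_t,\qquad J(\mu_0)\to\Sigma,\qquad\mu_01\to1,\qquad\mu_0\|A_*g\|\to E\|A_*g\| .
$$
Lemma S.3, applied to $\|Ag(\beta)\|$, now gives $\tilde\theta\to\theta_*$. The same argument with $P_N$ in place of $\mu_0$ gives $\hat\Sigma\to\Sigma$ and $\hat\theta\to\theta_*$.

By the definition of $p_i$,
$$
W_N=P_N\big[\{1/a(\tilde\theta)-r/n\}_+\,gg^T\big].
$$
The function $\{1/a(\theta)-v\}_+\,g(b)g(b)^T$ is continuous in $(\theta,v,b)$ for $\Psi>0$, $v\in[0,1]$ and $b\in\Lambda$. Its norm is at most $G^2/\varrho$. Put $W(v)=E[\{1/a(\theta_*)-v\}_+\,gg^T]$ and $\Omega(v)=\Sigma^{-1}W(v)\Sigma^{-1}$. Lemma S.3 and the law of large numbers give, in probability,
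$$
W_N\to W(\gamma),\qquad sV(u)\to\Omega(u_*). \tag{S.6}
$$

The hypothesis $\{sV(u)\}^{-1}=O_P(1)$ makes $\Omega(u_*)$ positive definite. By (S.5) and Lemma S.4 with $L_N=\{sV(u)\}^{-1/2}\Sigma^{-1}$,
$$
V(u)^{-1/2}(\beta^\star-\hat\beta)\rightsquigarrow\mathcal N\big\{0,\ \Omega(u_*)^{-1/2}\,\Omega(\gamma)\,\Omega(u_*)^{-1/2}\big\}.
$$
This limit is $\mathcal N(0,I)$ exactly when $W(\gamma)=W(u_*)$. The function $\operatorname{tr}W(v)$ is nonincreasing, is strictly decreasing while it is positive, and is positive at $u_*$. So $W(\gamma)=W(u_*)$ exactly when $\gamma=u_*$. ∎
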